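# Minimax Estimation of the At-Risk Rate Function for Recurrent Event Data with Informative Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate of recurrent events among subjects still under observation is identified whatever the reason for censoring. This paper shows that the speed at which it can be estimated nevertheless depends on that reason. Subjects follow Poisson processes given latent rate functions in a Hölder ball of order $\beta>1$, and the censoring hazard is bounded but need not be smooth. When the hazard may depend on the latent rate and on events at least $\Delta$ time units old, we determine the pointwise minimax rate for every $\Delta$. It passes from $n^{-1/3}$ to the classical rate $n^{-\beta/(2\beta+1)}$ in alternating flat and sloping stages. If censoring depends only on the latent rate, the moment estimator of Chiang, Wang and Huang attains the classical rate, while no estimator based on pooled event times and risk sets improves uniformly on $n^{-1/3}$. If censoring depends only on past events, a new estimator attains the classical rate. If it is known only that one of these two mechanisms operates, the pointwise minimax rate returns to $n^{-1/3}$, and the classical rate is attainable in $L_p$ exactly when $p\le(2\beta+1)/(\beta-1)$.

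**Keywords:** Cox process; frailty; informative censoring; kernel estimator; minimax rate; rate function; recurrent events

## 1. Introduction

In studies of recurrent events, follow-up often ends for reasons connected with the events. A subject may leave because of a general proneness to events, or because an event has just occurred. This paper determines how the reason for leaving limits the accuracy with which the event rate of the remaining subjects can be estimated.

Kernel smoothing of the Nelson–Aalen estimator goes back to Ramlau-Hansen (1983). Chiang *et al.* (2005) compared two estimators without the Poisson assumption. Their moment estimator smooths each subject and then averages, whereas their least squares estimator pools the subjects and then smooths. Under independent censoring they obtained the same rate of convergence for both, with an advantage in variance for least squares. Bouaziz *et al.* (2013) gave risk bounds and oracle inequalities for kernel estimators with data-driven bandwidths. In this work the rate of convergence is set by the smoothness of the function being estimated. For informative censoring, Wang *et al.* (2001) estimated the population rate under a multiplicative frailty model. The rate among survivors, which is our target, is discussed by Cook & Lawless (1997) and Luo *et al.* (2010).

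Let $N(t)$ count the events of a subject on $[0,1]$, and let $Y$ be the censoring time, with $Y=1$ for complete follow-up. For $n$ independent subjects we observe $Y_i$ and the events in $[0,Y_i]$. Put $\delta(t)=I[Y\ge t]$ and $G(t)=P(Y\ge t)$. The at-risk rate function is defined by

$$\lambda(t)\,dt=E[dN(t)\mid Y\ge t].$$

Under independent censoring it is the population rate. We write $\theta=G\lambda$.

Fix $\beta>1$ and $L,B>0$, and let $\ell=\lceil\beta\rceil-1$. Let $\mathcal S$ consist of the non-negative functions $z$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|z^{(\ell)}(u)-z^{(\ell)}(v)|\le L|u-v|^{\beta-\ell}$. Our model assumptions are as follows.

**(A1)** Given a latent function $Z\in\mathcal S$, whose distribution $\pi$ is arbitrary, $N$ is a Poisson process with rate $Z$.

**(A2)** Given $Z$ and $N$, the time $Y$ has a hazard $\mu(t)\le B$ on $[0,1)$. This hazard is an arbitrary measurable function of $t$, of $Z$ and of the events in $[0,t-\Delta]$.

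Denote the model by $\mathcal C_\Delta$, for $0\le\Delta\le1$. The delay $\Delta$ is the least time needed for an event to influence censoring. Thus $\mathcal C_1$ is the shared frailty model, and $\mathcal C_0$ permits dependence on the latent rate and on the whole past. Let $\mathcal H\subset\mathcal C_0$ be the history-dependent model, in which $\mu$ does not involve $Z$. For comparison, let $\mathcal M$ be the marginal model defined by the following assumption alone.

**(A3)** $\lambda\in\mathcal S$, the marginal hazard of $Y$ on $[0,1)$ is at most $B$, and for every $j$ the $j$th factorial moment density of the observed events is at most $L^j$.

Under (A1)–(A2), $\lambda$ is Lipschitz but may be no smoother. For example, let $Z$ be a random constant and let $\mu(t)=\kappa Z\,I[t>t_0]$. Then $\lambda'$ is zero before $t_0$ and equals $-\kappa\operatorname{var}(Z\mid Y\ge t)$ afterwards. The question is whether the smoothness of the individual rates can still be used.

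We obtain three answers. First, the pointwise minimax rate in $\mathcal C_\Delta$ is found for all $\Delta$. Without a delay, smoothness beyond one derivative gives no improvement, but a delay much shorter than the bandwidth restores the classical rate. Secondly, the classical rate is attainable in each of $\mathcal C_1$, $\mathcal H$ and $\mathcal M$. In $\mathcal C_1$ the moment estimator is rate optimal and every pooled method loses a power of $n$, which reverses the ranking found under independent censoring. Thirdly, no estimator attains the classical pointwise rate uniformly in two of these three models, and the loss in rate is determined for every $L_p$ norm.

That a union of models can be harder than its members is known in Gaussian problems; see Cai & Low (2004). One of our lower bounds also uses the idea, found in Molenberghs *et al.* (2008), that an ignorable dropout mechanism can imitate a non-ignorable one. Here the target is identified, and the imitation affects its rate of estimation.

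Section 2 defines the estimators and section 3 gives two selection procedures. Section 4 states the results and section 5 discusses their scope. Proofs are in the appendix.

## 2. Estimation methods

Fix a closed interval $J\subset(0,1)$ of positive length and let $t\in J$. Bandwidths satisfy $1/n\le h\le h_0$, where $2h_0$ is less than the distance from $J$ to $\{0,1\}$. All kernels are bounded by a constant multiple of $1/h$ and reproduce the value at $t$ of polynomials of degree at most $\ell$.

Let $K_t(u)=h^{-1}K((u-t)/h)$ be supported on $[t-h,t+h]$. For $y\ge t$, let $K_{t,y}$ be a boundary kernel on $[t-h,\min(y,t+h)]$, equal to $K_t$ when $y\ge t+h$ (Gasser & Müller, 1979). With $\delta_\cdot=\sum_i\delta_i$, the estimators of Chiang *et al.* (2005) are

$$\hat\lambda_{M}(t)=\sum_{i=1}^n\frac{\delta_i(t)}{\delta_\cdot(t)}\int K_{t,Y_i}\,dN_i,\qquad \hat\lambda_{LS}(t)=\sum_{i=1}^n\int K_t(u)\frac{\delta_i(u)}{\delta_\cdot(u)}\,dN_i(u).$$

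To construct two further estimators, put $U_i=\int_0^{Y_i}K_t\,dN_i$ and

$$D_yf=I[|y-t|\le h]\Big\{I[y\ge t]f(t)-\int_0^yK_t(u)f(u)\,du\Big\}.$$

In $\mathcal C_0$, the conditional probability of $Y\ge u$ depends only on $Z$ and on events before $u$. Hence $\theta(u)=E[\delta(u)Z(u)]$. Separating the cases $Y<t-h$, $|Y-t|\le h$ and $Y>t+h$ gives

$$\theta(t)=E[U]+E[D_YZ]+O(h^\beta).\tag{1}$$

The correction $D_YZ$ concerns only the fraction $O(h)$ of subjects who leave near $t$. A crude estimate of their latent rates is therefore enough.

The *retrospective estimator* uses the last events of each such subject, which came too late to affect censoring. Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, let $d=\min(\Delta,h)$, and choose $0\le k\le\ell$. Define

$$\hat Z_i(u)=\frac1d\sum_{j<k}e_j\Big(\frac{Y_i-u}{d}\Big)\int_{Y_i-d}^{Y_i}e_j\Big(\frac{Y_i-x}{d}\Big)dN_i(x),\qquad 
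\hat\lambda_R(t)=\frac{\sum_i(U_i+D_{Y_i}\hat Z_i)}{\delta_\cdot(t)}.$$

For $k=0$ we set $\hat Z_i=0$, and only this choice is used when $\Delta=0$.

The *predictive estimator* borrows information from other subjects. Let $\hat\pi$ be the estimator of section 3.1, computed from the first $n/2$ subjects. Let $\check Z_i$ be the posterior mean of $Z$ under the prior $\hat\pi$ and the Poisson likelihood of $N_i$ on $[0,Y_i]$, or zero if this is undefined. Put

$$\hat\lambda_P(t)=\frac{1}{\delta_\cdot(t)}\Big\{\sum_{i=1}^nU_i+2\sum_{i>n/2}D_{Y_i}\check Z_i\Big\}.$$

All four estimators are truncated to $[0,L]$, and ratios with an empty risk set are set to zero. Rounding of subsample sizes is ignored.

## 3. Selection methods

### 3.1. A preliminary estimator of the latent distribution

If the events in $[0,y]$ are $u_1,u_2,\dots$, put

$$\Phi_\pi(y)=\int\prod_jz(u_j)\exp\Big\{-\int_0^y(z-1)\Big\}\,d\pi(z).$$

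Let $H(\pi,\pi')^2=E_0\{\Phi_\pi(1)^{1/2}-\Phi_{\pi'}(1)^{1/2}\}^2$, where $E_0$ refers to the unit Poisson process. Fix $\gamma\in(\beta-\frac12,\beta)$, put $\varepsilon_n=n^{-\gamma/(2\gamma+2)}$, and take a minimal $\varepsilon_n$-net for $H$ among the distributions on $\mathcal S$.

Say that $\pi'$ beats $\pi$ if

$$\sum_{i\le n/2}\frac{\Phi_{\pi,i}(Y_i)-\Phi_{\pi',i}(Y_i)}{\Phi_{\pi,i}(Y_i)+\Phi_{\pi',i}(Y_i)}\le0,$$

where $0/0=0$. Let $\hat\pi$ be the net point that minimizes the largest distance to a net point that beats it. The test is that of Suresh (2020), and the construction from tests follows Birgé (2006). No estimate of the censoring hazard is needed.

### 3.2. Choice of the estimator and the bandwidth

In all our models $G\ge e^{-B}$ and $G$ is $B$-Lipschitz. In $\mathcal C_0$, $\theta$ is $L(1+B)$-Lipschitz. Thus the restriction of $\lambda$ to $J$ always lies in the class $\mathcal F$ of $[0,L]$-valued functions with Lipschitz constant $L(1+2B)e^B$.

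Let $\|\cdot\|_p$ be the $L_p(J)$ norm, and put

$$p^*=\frac{2\beta+1}{\beta-1},\qquad \rho_n=n^{-(1+1/p)/3}.$$

For $2\le p\le\infty$ we use the following version of the aggregation rule of Goldenshluger (2009).

1. Compute $m$ candidate estimators from the first half of the sample. Replace each by its nearest point, in $\|\cdot\|_s$, in a finite $n^{-1}$-net of $\mathcal F$ for the supremum norm. Here $s=p$ if $p<\infty$ and $s=p^*$ otherwise. Call the results $f_1,\dots,f_m$.
2. For each difference $F=f_j-f_{j'}$, define a function $w$. Set $w=0$ if $\|F\|_p\le\rho_n$. Otherwise, for $p<\infty$, set $w=\operatorname{sign}(F)|F|^{p-1}/\|F\|_p^{p-1}$. For $p=\infty$, take the uniform density on a subinterval of $J$ of length $n^{-1/3}$ containing a maximizer of $|F|$.
3. With $\hat G_2$ the at-risk proportion in the second half, compute
$$T(w)=\frac2n\sum_{i>n/2}\int_J\frac{w\,\delta_i}{\max(\hat G_2,e^{-B})}\,dN_i.$$
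Select the candidate $\hat f$ that minimizes $\max_w|\int_J wf_j-T(w)|$.

## 4. Asymptotic properties

For a model $\mathcal P$, define

$$R_n(\mathcal P,t)=\inf_{\hat\lambda}\sup_{\mathcal P}E|\hat\lambda(t)-\lambda(t)|,\qquad R_{n,p}(\mathcal P)=\inf_{\hat\lambda}\sup_{\mathcal P}E\|\hat\lambda-\lambda\|_p.$$

Write $h_n=n^{-1/(2\beta+1)}$ and $r_n=h_n^\beta$. Statements hold for all sufficiently large $n$. The threshold for $n$, the positive constants $c,C$, and the constants implicit in $\asymp$ do not depend on $h$, $\Delta$, $t\in J$ or the law in the model. Two lemmas give the upper bounds.

**Lemma 1.** *In $\mathcal H$, $E[H(\hat\pi,\pi)^s]\le C\varepsilon_n^s$ for every fixed $s\ge1$.*

*Proof.* See appendix.

**Lemma 2.** *Fix $s\ge2$ and write $\mathcal E_s(\hat\lambda)=\{E|\hat\lambda(t)-\lambda(t)|^s\}^{1/s}$.*

*(i) In $\mathcal M$, $\mathcal E_s(\hat\lambda_{LS})\le C\{h^\beta+(nh)^{-1/2}\}$. In $\mathcal C_0$ the same holds with $h$ in place of $h^\beta$.*

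*(ii) In $\mathcal C_\Delta$ with $\Delta\ge2h$, $\mathcal E_s(\hat\lambda_M)\le C\{h^\beta+(nh)^{-1/2}\}$.*

*(iii) In $\mathcal C_\Delta$, if $k=0$ or $h\le\Delta^{1-1/(2k)}$, then $\mathcal E_2(\hat\lambda_R)\le C\{h^{\min(\beta,k+1)}+(nh)^{-1/2}\}$.*

*(iv) In $\mathcal H$, $\mathcal E_s(\hat\lambda_P)\le C\{h^\beta+(nh)^{-1/2}+h^{1/2}\varepsilon_n\}$.*

*Proof.* See appendix.

The first theorem covers censoring that depends on the latent rate and the event history together.

**Theorem 1.** *Suppose that (A1)–(A2) hold with known $\beta,L,B$ and $\Delta$. Uniformly in $\Delta\in[0,1]$ and $t\in J$,*

$$R_n(\mathcal C_\Delta,t)\asymp n^{-\beta/(2\beta+1)}+\sum_{k=1}^{\ell}\min\big\{n^{-k/(2k+1)},\;n^{-1/2}\Delta^{-(2k-1)/(4k)}\big\},\tag{2}$$

*where negative powers of zero are infinite. The rate is attained by $\hat\lambda_R$ with suitable $k$ and $h$.*

*Proof.* See appendix.

The classical rate $r_n$ is therefore attainable exactly when $\Delta$ is at least of order $h_n^{2\ell/(2\ell-1)}$. For $\beta=2$ this is the square of the bandwidth. If $\Delta\le n^{-2/3}$, the rate is $n^{-1/3}$ however large $\beta$ is. Between these ranges there is a plateau at $n^{-k/(2k+1)}$ for each $2\le k\le\ell$. Each sloping stage corresponds to one more Taylor coefficient of the departing subjects' rates becoming estimable. Table 1 displays the case $\beta=3$.

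**Table 1.** The pointwise minimax rate in $\mathcal C_\Delta$ for $\beta=3$

| Delay | Rate |
|---|---|
| $\Delta\le n^{-2/3}$ | $n^{-1/3}$ |
| $n^{-2/3}\le\Delta\le n^{-2/5}$ | $n^{-1/2}\Delta^{-1/4}$ |
| $n^{-2/5}\le\Delta\le n^{-4/15}$ | $n^{-2/5}$ |
| $n^{-4/15}\le\Delta\le n^{-4/21}$ | $n^{-1/2}\Delta^{-3/8}$ |
| $\Delta\ge n^{-4/21}$ | $n^{-3/7}$ |

The next theorem shows that either kind of dependence, when present alone, costs nothing to first order.

**Theorem 2.** *Let $\mathcal P$ be $\mathcal C_1$, $\mathcal H$ or $\mathcal M$, and let $\hat\lambda$ be $\hat\lambda_M$, $\hat\lambda_P$ or $\hat\lambda_{LS}$, respectively. For $1\le p<\infty$,*

$$R_n(\mathcal P,t)\asymp R_{n,p}(\mathcal P)\asymp r_n,$$

*and $\hat\lambda$ attains this rate with $h=h_n$. If $nh\to\infty$ and $h/h_n\to0$, then under any fixed law in $\mathcal P$ with $0<\lambda(t)<L$,*

$$\sqrt{nh}\,\{\hat\lambda(t)-\lambda(t)\}\xrightarrow{d}\mathcal N\Big(0,\ \frac{\lambda(t)}{G(t)}\int K^2\Big).\tag{3}$$

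*Proof.* See appendix.

The variance in (3) is that of the least squares estimator under independent censoring. In $\mathcal C_1$ and $\mathcal H$, the function $\lambda$ is estimated faster than its own smoothness would suggest.

Call an estimator *pooled* if it is a function of $Y_1,\dots,Y_n$ and the process $\sum_iN_i(\cdot\wedge Y_i)$. Every smoother of the Nelson–Aalen estimator is pooled, provided that its tuning uses only these data.

**Theorem 3.** *The minimax risk of pooled estimators over $\mathcal C_1$ is of order $n^{-1/3}$, both at $t$ and in $L_p$ for $1\le p<\infty$. Moreover, for unrestricted estimators, $R_{n,p}(\mathcal C_0)\asymp n^{-1/3}$ for $1\le p<\infty$. The lower bounds hold even if $Z$ is constant in time with a known two-point distribution.*

*Proof.* See appendix.

It remains to ask whether the data can choose among the three estimators of theorem 2.

**Lemma 3.** *In $\mathcal C_0\cup\mathcal M$, for $2\le p\le\infty$, the rule of section 3.2 satisfies*

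$$E\|\hat f-\lambda\|_p\le3\min_jE\|f_j-\lambda\|_p+Cm^2\rho_n.$$

*Proof.* See appendix.

**Theorem 4.** *Let $\mathcal U$ be the union of any two, or all three, of $\mathcal C_1$, $\mathcal H$ and $\mathcal M$. Then*

$$R_n(\mathcal U,t)\asymp n^{-1/3},\qquad R_{n,p}(\mathcal U)\asymp n^{-\beta/(2\beta+1)}+n^{-(1+1/p)/3},\quad1\le p\le\infty.\tag{4}$$

*In particular, the classical rate is attainable over $\mathcal U$ in $L_p$ if and only if $p\le p^*$.*

*Moreover, given $2\le p<\infty$, $L$, $B$ and $\bar\beta$, a single estimator has $L_p$ risk $O(r_n)$ over $\mathcal U$ for every $\beta\in(1,\bar\beta]$ such that $p<p^*$.*

*Proof.* See appendix.

For $\beta=2$ the threshold is $p^*=5$. The choice between the moment and least squares methods can then be left to the data under integrated squared error, but not under pointwise or uniform loss.

The law in $\mathcal M$ used in the proof has constant $\lambda$ and satisfies $E[dN(t)\mid\delta(t)]=\lambda(t)\,dt$. The moment estimator therefore cannot attain the classical rate uniformly under that censoring assumption alone. Its bias calculation in Chiang *et al.* (2005) conditions on the value of $Y_i$, and so uses a stronger form of independence.

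## 5. Discussion

Under frailty-dependent censoring, the nicks of the moment estimator record real changes in the composition of the risk set. Theorem 3 shows that the link between each censoring time and that subject's events is needed for the optimal rate. Theorem 4 shows that the correct use of this link depends on why subjects leave, although the target is a function of the observed-data distribution.

The results have several limits. They concern the at-risk rate, which differs from $E[Z(t)]$ under informative censoring. The cube-root bounds and the delay-dependent bounds use hazards that are bounded but vary rapidly, and the least favourable laws depend on $n$. Theorem 1 is pointwise and requires a known lower bound for the delay. We have not determined the $L_p$ rates for all intermediate delays. Finally, the preliminary estimator of section 3.1 establishes attainability and is not intended for computation.

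## Appendix

### Preliminary facts

Put $\hat G=\delta_\cdot/n$ and $\Omega=\{\hat G(1)\ge e^{-B}/2\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\Omega^c)\le2e^{-cn}$ and every moment norm of $\sup|\hat G-G|$ is $O(n^{-1/2})$. On $\Omega$,

$$|\hat\theta/\hat G(t)-\lambda(t)|\le C\{|\hat\theta-\theta(t)|+|\hat G(t)-G(t)|\}.\tag{5}$$

The factorial moment bounds in (A3) also hold in $\mathcal C_0$. Suppose that $|X|$ is at most $C/h$ times the number of observed events in $[t-h,t+h]$. Then $E|X|^s\le Ch^{1-s}$ for $s\ge1$. For $s\ge2$, Rosenthal's inequality gives

$$\{E|\bar X-EX|^s\}^{1/s}\le C(nh)^{-1/2},\tag{6}$$

where $\bar X$ is the mean of $n$ independent copies.

The lower bounds use standard testing facts (Tsybakov, 2009, chapter 2).

- If two laws of the data are within $1/2$ in total variation and their targets are at distance $x$, the two risks of any estimator sum to at least $x/2$. Summing this bound over disjoint intervals and averaging over a hypercube of laws is Assouad's argument.
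- A single-subject Kullback–Leibler or $\chi^2$ divergence of at most $C\eta^2/n$ gives a total variation distance of at most $C\eta$ for the sample.
- The Kullback–Leibler divergence between Poisson processes with rates $\Gamma$ and $\Gamma'$ is at most $\int(\Gamma-\Gamma')^2/\Gamma'$.

Throughout, $\eta>0$ is a small constant and $\phi\ge0$ is an infinitely differentiable function supported in $(-\frac12,\frac12)$ with $\phi(0)=1$.

Take $Y=1$ and the deterministic rates $L/2+\eta r_n\sum_j\omega_j\phi((u-t_j)/h_n)$, where $\omega_j\in\{0,1\}$ and the centres $t_j$ are $h_n$ apart. These laws belong to all our models, and changing one coordinate gives divergence at most $C\eta^2/n$. Using one centre at $t$, or of order $1/h_n$ centres in $J$, we obtain in every model

$$R_n(\mathcal P,t)\ge cr_n,\qquad R_{n,p}(\mathcal P)\ge cr_n.\tag{7}$$

Finally, put $G_0(y)=e^{-By/2}$ and $f_0=-G_0'$. Let $q(y)$ depend only on $y$, $Z$ and the events in $[0,y-\Delta]$, with $\sup|q|$ at most a sufficiently small constant. Give $Y$ the conditional density

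$$f_0(y)+q(y),\qquad0\le y<1,\tag{8}$$

and place the remaining mass $G_0(1)-\int_0^1q$ at $1$. The conditional density and survival function then lie between $2/3$ and $4/3$ times $f_0$ and $G_0$, respectively. Hence (A2) holds.

### Proof of lemma 1

We first bound the size of the net, using the usual chaos expansion of a Poisson likelihood and a hyperbolic cross count. Choose $\alpha\in(\gamma,\beta)$ and $\kappa\in(1,\alpha/\gamma)$. For $j\ge2$, let $a_j(z)$ be the coefficient of $e_{j-2}$ in $z-1$. Jackson's theorem gives $\sum_{j>T}a_j^2\le CT^{-2\beta}$, so $\sum_jj^{2\alpha}a_j^2\le C$ on $\mathcal S$.

For a finitely supported sequence $r=(r_2,r_3,\dots)$ of non-negative integers, put

$$\langle r\rangle=\prod_jj^{r_j},\qquad x_r(\pi)=\int\prod_j\frac{a_j(z)^{r_j}}{\sqrt{r_j!}}\,d\pi(z).$$

For point masses at $z$ and $z'$ we have $E_0[\Phi_z(1)\Phi_{z'}(1)]=\exp\sum_ja_j(z)a_j(z')$. Hence the $L_2$ distance between $\Phi_\pi(1)$ and $\Phi_{\pi'}(1)$ equals the Euclidean distance between $x(\pi)$ and $x(\pi')$. Jensen's inequality gives

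$$\sum_r\langle r\rangle^{2\alpha}x_r(\pi)^2\le\sup_{z\in\mathcal S}\exp\sum_jj^{2\alpha}a_j(z)^2\le C.$$

The number of $r$ with $\langle r\rangle\le T$ is at most $T^\kappa\prod_{j\ge2}(1-j^{-\kappa})^{-1}$. Thus the vectors $x(\pi)$ lie within $\varepsilon$ of a bounded ball of dimension $C\varepsilon^{-\kappa/\alpha}$, and their log covering number is at most $C\varepsilon^{-1/\gamma}$. Since $H^2$ is at most the $L_2$ distance, the net has log cardinality at most $C\varepsilon_n^{-2/\gamma}=Cn\varepsilon_n^2$.

Let $\pi_1$ be a net point within $\varepsilon_n$ of $\pi$, and let $\pi_2$ be any net point. Let $\xi,\xi_1,\xi_2$ be the observed-data densities generated by $\pi,\pi_1,\pi_2$ with the true censoring mechanism. In $\mathcal H$ this mechanism cancels from likelihood ratios, so each summand of the test is $\zeta=(\xi_1-\xi_2)/(\xi_1+\xi_2)$.

Put $A^2=\int\zeta^2(\xi_1+\xi_2)$, so that $\int\zeta\xi_1=A^2/2$. Censoring cannot increase the Hellinger distance, and every path is completely observed with probability at least $e^{-B}$. Therefore

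$$\int(\sqrt\xi-\sqrt{\xi_1})^2\le\varepsilon_n^2,\qquad A^2\ge e^{-B}H(\pi_1,\pi_2)^2.$$

If $A\ge10\varepsilon_n$, the triangle and Cauchy–Schwarz inequalities give

$$E\zeta^2\le(A+\varepsilon_n)^2\le2A^2,\qquad E\zeta\ge A^2/2-\varepsilon_n(2A+\varepsilon_n)\ge A^2/4.$$

Since $|\zeta|\le1$, Bernstein's inequality shows that $\pi_2$ beats $\pi_1$ with probability at most $e^{-cnA^2}$.

One of $\hat\pi$ and $\pi_1$ beats the other. By the definition of $\hat\pi$, their distance is at most the largest distance from $\pi_1$ to a point that beats $\pi_1$. Hence

$$P\{H(\hat\pi,\pi_1)>x\}\le\exp(Cn\varepsilon_n^2-cnx^2),\qquad x\ge C\varepsilon_n.$$

Integrating this bound proves the lemma. The argument also applies when $\beta=1$. ∎

### Proof of lemma 2

Because of truncation, the contribution of $\Omega^c$ is negligible.

(i) On $\Omega$, replacing $\hat G$ by $G$ changes $\hat\lambda_{LS}$ by at most

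$$C\sup|\hat G-G|\cdot n^{-1}\sum_i\int|K_t|\delta_i\,dN_i.$$

This is $O(n^{-1/2})$ in every moment norm. The resulting average has mean $\int K_t\lambda$, which is $\lambda(t)+O(h^\beta)$ in $\mathcal M$ and $\lambda(t)+O(h)$ in $\mathcal C_0$. Now apply (6).

(ii) The weight $\delta(t)K_{t,Y}$ is a function of $Y\wedge(t+h)$. Given $Z$, this variable is independent of the events after $t+h-\Delta\le t-h$. Hence

$$E\Big[\delta(t)\int K_{t,Y}\,dN\Big]=E\Big[\delta(t)\int K_{t,Y}Z\Big]=\theta(t)+O(h^\beta).$$

Apply (5) and (6).

(iii) For $k=0$, (1) gives bias $O(h)$. Let $k\ge1$. Given $Z$ and $Y<1$, the events in $(Y-d,Y]$ form a Poisson process with rate $Z$. Thus $E[\hat Z\mid Z,Y]$ is the projection of $Z$, over that interval, onto polynomials of degree below $k$.

Subtracting the Taylor polynomial of $Z$ at $Y$ shows that, on $[t-h,Y]$, the projection differs from $Z$ by at most $C\{d^k(h/d)^{k-1}+h^k\}\le Ch^k$. Since $P(|Y-t|\le h)\le2Bh$, (1) gives bias $O(h^\beta+h^{k+1})$. Furthermore,

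$$|D_Y\hat Z|\le C\,I[|Y-t|\le h]\,(h/d)^{k-1}d^{-1}\{N(Y)-N(Y-d)\}.$$

Hence $E(D_Y\hat Z)^2\le C(h/d)^{2k-1}\le C/h$, by the condition on $h$. Apply (6) to $U$, and then (5).

(iv) Given $\hat\pi$, the corrections are independent and bounded, so their average fluctuates by $O(n^{-1/2})$. If $\hat\pi$ were $\pi$, their mean would be $E[D_YZ]$, because the conditional density of $Y$ depends only on past events.

Let $K_t^+$ be a kernel supported on $[t,t+h]$. For $|y-t|\le h$, put

$$w_y(u)=I[u>y]\{K_t(u)-I[y<t]K_t^+(u)\}.$$

Then $D_yz=\int w_yz+O(h^\beta)$ for $z\in\mathcal S$. Let $V=\int w_y\,dN$ for the uncensored process. Let $\bar V_\pi$ be the posterior mean of $\int w_yZ$ given the events in $[0,y]$. It is bounded, and it is also the conditional mean of $V$. Moreover, $E_\pi V^2\le C/h$ for every $\pi$.

With $\sigma=\operatorname{sign}(\bar V_\pi-\bar V_{\pi'})$, the Cauchy–Schwarz inequality gives

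$$E_\pi|\bar V_\pi-\bar V_{\pi'}|=(E_\pi-E_{\pi'})[\sigma(V-\bar V_{\pi'})]\le Ch^{-1/2}H(\pi,\pi').$$

The conditional density of $Y$ is at most $B$. Integration over $|y-t|\le h$ shows that using $\hat\pi$ changes the mean correction by at most

$$C\{h^{1/2}H(\hat\pi,\pi)+h^{\beta+1}\}.\tag{9}$$

The claim follows from lemma 1, (1), (5) and (6). ∎

### Proof of theorem 1

*Upper bound.* Put $b_k=n^{-1/\{2\min(\beta,k+1)+1\}}$ and

$$h=\min\Big[b_\ell,\ \min_{1\le k\le\ell}\max\{b_{k-1},\Delta^{1-1/(2k)}\}\Big].$$

Then $(nh)^{-1/2}$ is the largest term in (2). Choose the smallest $k\ge0$ with $b_k\ge h$. If $k\ge1$, then $b_{k-1}<h$, which forces $h\le\Delta^{1-1/(2k)}$. Lemma 2(iii) gives risk at most $C(nh)^{-1/2}$.

*Construction for the lower bound.* The first term of (2) is covered by (7). Fix $1\le k\le\ell$ and now put $h=\max\{n^{-1/(2k+1)},\Delta^{1-1/(2k)}\}$. The $k$th term of the sum is $(nh)^{-1/2}$. By (7) we may assume $h\le h_n$. With $a=\eta(nh)^{-1/2}$, we have

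$$a\le\eta h^k,\qquad\Delta\le h,\qquad\Delta^{2k-1}\le h^{2k}.\tag{10}$$

Put $g(y)=a\phi((y-t)/h)$, $\tau=t-2h$ and $\bar z=L/2$. Let $Z$ be uniform on the $2k$ polynomials

$$z_{j\sigma}(u)=\bar z\{1+\sigma\kappa h^{k-1-j}(u-t)^j\},\qquad0\le j<k,\quad\sigma=\pm1.$$

The constant $\kappa\in(0,\frac12]$ is chosen so that they belong to $\mathcal S$. Define signed weights

$$\nu_y(z_{j\sigma})=\frac{\sigma g^{(k)}(y)}{j!\,(k-1-j)!}\Big(\frac{t-y}{h}\Big)^{k-1-j}.$$

They vanish for $|y-t|\ge h/2$ and are bounded by $Cah^{-k}\le C\eta$. Symmetry, integration by parts and the binomial theorem give, in turn,

$$\sum_z\nu_y(z)=0,\qquad\int\nu_y(z)\,dy=0,\qquad\sum_z\nu_y(z)z(u)=2\kappa\bar z\,g^{(k)}(y)\frac{(u-y)^{k-1}}{(k-1)!}.\tag{11}$$

Let $W_z(x,x')$ be the Poisson likelihood ratio of rate $z$ to rate $\bar z$ on $(x,x']$. Let $P_0$ be given by (8) with $q=0$. Let $P_1$ be given by (8) with

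$$q(y)=2k\exp\Big(\int_0^\tau Z\Big)\,I[N(\tau)=0,\ N(y-\Delta)\le2k]\,\frac{\nu_y(Z)}{W_Z(\tau,y-\Delta)}$$

for $|y-t|<h/2$, and $q=0$ elsewhere. The bound on the count gives $|q|\le C\eta$. Both laws therefore belong to $\mathcal C_\Delta$.

*Separation.* Let $Q$ be the law with no events up to $\tau$ and Poisson rate $\bar z$ afterwards. On $\{N(\tau)=0\}$, the joint law of $Z=z$ and the events up to $x$ has density

$$(2k)^{-1}\exp\Big(-\int_0^\tau z\Big)W_z(\tau,x)\tag{12}$$

with respect to $Q$. Consequently, for any function $f$,

$$E[q(y)f(Z)]=Q\{N(y-\Delta)\le2k\}\sum_z\nu_y(z)f(z).$$

The probability here is $1-O(h)$. By (11), both laws have $G=G_0$. Taylor's formula with integral remainder then gives

$$\theta_1(t)-\theta_0(t)=-\int_0^tE[q(y)Z(t)]\,dy=-2\kappa\bar z\,g(t)+O(ah).$$

Thus the two values of $\lambda(t)$ differ by at least $ca$.

*Subjects who leave.* Consider $Y=y<1$, and let $r=N(y)-N(y-\Delta)$. The two observed-data laws differ only when $|y-t|<h/2$ and $N(\tau)=0$. There, by (12), the density of $P_0$ with respect to $dy\,dQ$ is at least $c2^{-N(y)}$. The difference of the densities is

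$$I[N(y-\Delta)\le2k]\,X_y,\qquad X_y=\sum_z\nu_y(z)W_z(y-\Delta,y).$$

These subjects therefore contribute at most $C\int E_Q[2^rX_y^2]\,dy$ to $\chi^2(P_1,P_0)$.

On $[\tau,t+h]$, the function $x_z=z/\bar z-1$ is bounded by $\min(\frac12,Ch^{k-1})$. Expanding the product and the exponential in $W_z$ gives

$$\Big|W_z(y-\Delta,y)-1-\int_{y-\Delta}^yx_z\,(dN-\bar z\,du)\Big|\le Ch^{2k-2}\{(1+r)\Delta+2^rI[r\ge2]\}.$$

By (11), the constant term cancels in $X_y$, and the linear term contributes at most $Cah^{-k}\Delta^{k-1}(r+\Delta)$. Under $Q$, $r$ is Poisson with mean $\bar z\Delta$. Hence, using (10),

$$E_Q[2^rX_y^2]\le Ca^2h^{-2k}(\Delta^{2k-1}+h^{4k-4}\Delta^2)\le Ca^2.$$

The contribution of these subjects is at most $Ca^2h$.

*Subjects who complete follow-up.* Revealing $Z$ can only increase the divergence, so these subjects contribute at most $E(\int q)^2/G_0(1)$. Put $r'=N(t+h)-N(\tau)$. If $r'\le2k$, then

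$$|W_Z(\tau,y-\Delta)^{-1}-1|\le Ch^{k-1}(r'+h).$$

The second identity in (11) then gives $|\int q|\le Ca(r'+h)$. The event $r'>2k$ has probability $O(h^{2k+1})$, and on it $|\int q|\le Cah^{1-k}$. Thus $E(\int q)^2\le Ca^2h$.

Altogether, $\chi^2(P_1,P_0)\le Ca^2h=C\eta^2/n$. For small $\eta$, the two-point bound gives risk at least $c(nh)^{-1/2}$. This holds for each $k$, which proves (2). ∎

### Proof of theorem 2

Since $\gamma>\beta-\frac12$, we have $h_n^{1/2}\varepsilon_n=o(r_n)$. The upper bounds follow from lemma 2, integrated over $J$ with $s=\max(p,2)$ for the $L_p$ risks. The lower bounds are (7).

For (3), the biases in the proof of lemma 2 are $o_p\{(nh)^{-1/2}\}$, and estimating $G$ contributes $O_p(n^{-1/2})$. We compare each summand with $U$.

- For the moment estimator, the difference vanishes unless $|Y-t|\le h$. This event has conditional probability at most $2Bh$ given $(Z,N)$, so the difference has second moment $O(1)$.
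- For the predictive estimator, the correction is bounded.
- For the least squares estimator, $\int K_t\delta\,G^{-1}dN-U/G(t)$ has second moment $O(h)$.

In each case, before truncation,

$$\hat\lambda(t)-\lambda(t)=(\bar U-EU)/G(t)+o_p\{(nh)^{-1/2}\}.$$

The factorial moment bounds and the continuity of $\theta$ give $h\operatorname{var}U\to\theta(t)\int K^2$ and $E|U|^3\le Ch^{-2}$. Lyapunov's theorem applies. Truncation is inactive with probability tending to one. ∎

### Proof of theorem 3

The upper bounds follow from lemma 2(i) with $h=n^{-1/3}$. We keep this value of $h$ for the lower bounds.

*A family of laws.* Let $S$ be uniform on $\{-1,1\}$, and put $Z=z_0(2+S)$ with $z_0=L/4$. The posterior mean of $S$ given the uncensored events in $[0,y]$ is

$$M(y)=\tanh\{\tfrac12N(y)\log3-z_0y\}.$$

For $|x-y|\le h$, this formula gives $E|M(y)-M(x)|^j\le Ch$ for $j=1,2$. Put $v(y)=E[M(y)^2]$. Considering the event $N(1)=0$ shows that $c\le v\le1-c$ near $J$.

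Take disjoint intervals $I_j$ of length $h$ with centres $t_j$, and put $g_j(y)=\eta h\phi((y-t_j)/h)$. In (8), let

$$q_\omega(y)=-\sum_jA_j(y)g_j'(y),$$

where $A_j(y)$ is $0$, $S$ or $M(y)$ according as $\omega_j$ is $0$, $1$ or $2$. All these laws have $G=G_0$, and

$$\theta_\omega(u)=2z_0G_0(u)+z_0\sum_j\int_0^uE[SA_j(y)]\,g_j'(y)\,dy.$$

The three possible values of $E[SA_j(y)]$ are $0$, $1$ and $v(y)=v(t_j)+O(h)$. Hence, if $\omega$ and $\omega'$ differ only in coordinate $j$,

$$|\lambda_\omega(u)-\lambda_{\omega'}(u)|\ge cg_j(u)-C\eta h^2,\qquad u\in I_j.\tag{13}$$

*Unrestricted estimators in $\mathcal C_0$.* Change $\omega_j$ from $1$ to $2$. The observed-data law on $\{Y<1\}$ is unchanged, because $M(y)$ is the conditional mean of $S$. The conditional probability of $Y=1$ changes by

$$\int\{M(y)-S\}g_j'(y)\,dy=\int\{M(y)-M(t_j)\}g_j'(y)\,dy.$$

Its second moment is at most $Ch(\int|g_j'|)^2$. Therefore

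$$\chi^2(P_\omega,P_{\omega'})\le C\eta^2h^3=C\eta^2/n.\tag{14}$$

Apply Assouad's argument with $\omega_j\in\{1,2\}$ and of order $1/h$ intervals in $J$. By (13), the $L_1$ risk is at least $ch$, and hence so is the $L_p$ risk.

*Pooled estimators in $\mathcal C_1$.* Take $\omega_j\in\{0,1\}$, so that the laws belong to $\mathcal C_1$. Changing $\omega_j$ preserves the law of $Y$, and the law of $S$ given $Y=y$ for $y\notin I_j$. Couple the two samples subject by subject, with the same $Y_i$ and with the same $S_i$ whenever $Y_i\notin I_j$.

Given these variables, the pooled processes are Poisson. Their rates $\Gamma$ and $\Gamma'$ have the form $z_0\sum_i(2+S_i)\delta_i(u)$ and are at least $cn$ on $\Omega$. The difference $\Gamma(u)-\Gamma'(u)$ has mean $\pm nz_0g_j(u)$ and variance at most $Cnh$. By convexity and Pinsker's inequality, the total variation distance between the pooled data is at most

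$$P(\Omega^c)+C\Big(h+n\int g_j^2\Big)^{1/2}\le o(1)+C\eta.$$

Together with (13), this gives the pointwise bound from one interval centred at $t$. Assouad's argument gives the $L_p$ bound. ∎

### Proof of lemma 3

If $F$ is a difference of two members of $\mathcal F$, then $|F|\ge\|F\|_\infty/2$ on an interval of length at least $c\|F\|_\infty$. Thus, for finite $s$,

$$\|F\|_\infty\le C\|F\|_s^{s/(s+1)}.\tag{15}$$

With $p'$ the conjugate exponent of $p$, each function $w$ satisfies

$$\|w\|_{p'}\le1,\qquad\Big|\int wF\Big|\ge\|F\|_p-C\rho_n,\qquad\|w\|_2^2\le Cn\rho_n^2.$$

For $p=\infty$ these follow from the definition of $w$ and the Lipschitz property of $F$. For $p<\infty$, only the last needs checking. If $w\ne0$, (15) gives

$$\|w\|_2^2\le(\|F\|_\infty/\|F\|_p)^{p-2}\le C\rho_n^{-(p-2)/(p+1)}=Cn\rho_n^2.$$

Condition on the first half of the sample. The factorial moment bounds give $E(\int|w|\delta\,dN)^2\le C\|w\|_2^2$. Replacing the denominator of $T(w)$ by $G$, as in lemma 2(i), we obtain

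$$E\Big|T(w)-\int w\lambda\Big|\le Cn^{-1/2}\|w\|_2\le C\rho_n.$$

Let $\Psi(f)$ be the criterion minimized in step 3. For every $j$,

$$\|\hat f-f_j\|_p\le C\rho_n+2\Psi(f_j),\qquad\Psi(f_j)\le\|f_j-\lambda\|_p+\sum_w\Big|T(w)-\int w\lambda\Big|.$$

There are at most $m^2$ functions $w$. Taking expectations proves the lemma. ∎

### Proof of theorem 4

*Lower bounds.* Use the family in the proof of theorem 3 with a single interval and bump $g$. Centre it at $t$ for the pointwise bound, and at the midpoint of $J$ otherwise. The laws with $\omega=1$ and $\omega=2$ are $P_1\in\mathcal C_1$ and $P_2\in\mathcal H$. Under $P_1$ the rate is $\lambda_1=z_0(2+g/G_0)$.

Define $P_3$ by keeping the $P_1$-law of $(S,Y)$. Given $(S,Y)$, let $N$ be Poisson with rate $2z_0Z/\lambda_1(u)$ for $u\le Y$ and rate $2z_0$ afterwards. Its at-risk rate is the constant $2z_0$, the same as for $\omega=0$, and $P_3\in\mathcal M$. Conditioning on $(S,Y)$ bounds its Kullback–Leibler divergence from $P_1$ by $C\int g^2\le C\eta^2/n$.

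With (14), this shows that the three laws of the sample are pairwise within $C\eta$ in total variation. By (13), their rates differ pairwise by at least $c\eta h$ at the centre, and by at least $c\eta h^{1+1/p}=c\eta\rho_n$ in $L_p$. The two-point bound and (7) give the lower bounds in (4).

*Upper bounds.* The pointwise bound follows from lemma 2(i) with $h=n^{-1/3}$.

For $2\le p\le\infty$, use the three estimators of theorem 2 as candidates. Projection at most doubles the $L_s$ error, apart from an additional $1/n$. Hence a candidate $f_j$ corresponding to the true model has $E\|f_j-\lambda\|_s\le Cr_n$. For $p<\infty$, lemma 3 gives (4). For $p=\infty$, (15) and Jensen's inequality give

$$E\|f_j-\lambda\|_\infty\le Cr_n^{p^*/(p^*+1)}=Cn^{-1/3},$$

and lemma 3 again applies. For $p<2$, use the estimator constructed for $p=2$.

*Unknown smoothness.* Use kernels appropriate to $\bar\beta$ and all dyadic bandwidths in $[2/n,h_0]$. Include a predictive estimator for each $\beta_0\in\{1,\frac98,\frac{10}8,\dots\}$ not exceeding $\bar\beta$. Its preliminary estimator is built for smoothness $\beta_0$, with $\gamma=\beta_0-\frac14$.

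One of these values satisfies $\beta-\frac18<\beta_0\le\beta$. Its Hölder class contains $\mathcal S$, and its $\gamma$ exceeds $\beta-\frac12$. The only other change in the proof of lemma 2(iv) is that the last term of (9) becomes $h^{\beta_0+1}\le h^\beta$. Thus, in each of the three models, some candidate has risk $O(r_n)$.

There are $m=O(\log n)$ candidates, and $m^2\rho_n=o(r_n)$ when $p<p^*$. Lemma 3 completes the proof. ∎
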